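\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\allowdisplaybreaks

\title{A Short Proof of the Convergence Rates of Class Probability\\ Matching for Label Shift Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under label shift, a predictor trained in the source domain is adapted to the target domain by reweighting its classes. The algorithm CPMKM of Wen, Betken and Hang fits a truncated \textit{kernel logistic regression} (\textit{KLR}) and finds the weights by \textit{class probability matching} (\textit{CPM}). Their main theorem bounds its excess cross-entropy risk in the target domain. We give a short, self-contained proof of this bound for the same estimator. The sample error of KLR is handled by the arithmetic--geometric mean inequality and one union bound, while the weights and the change of domain each require one algebraic identity. When every class occurs in the target domain, we need none of the original strong density, marginal ratio and regularity assumptions, and the factor $n_p^{\xi}$ in the rate becomes a power of $\log n_p$. The printed hypotheses also admit absent target classes and H\"older exponent zero. We show that the printed statement is false in both cases. For absent classes we identify the missing term and remove it by thresholding the weights.
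\end{abstract}

\section{Introduction}

Labeled data often come from a distribution $P$ other than the distribution $Q$ on which predictions are needed. Under \textit{label shift}, the two differ only in their class probabilities, and it suffices to estimate the conditional probability $p(y|x)$ and the ratio $q(y)/p(y)$. The ratio can be estimated from unlabeled target data by maximum likelihood \cite{saerens,garg} or by moment matching \cite{lipton}.

Wen, Betken and Hang \cite{wbh} estimate the ratio by matching the source class probabilities, and $p(y|x)$ by truncated KLR. Given $n_p$ labeled source points and $n_q$ unlabeled target points, their main result \cite[Theorem 3]{wbh} bounds the excess \textit{cross-entropy} (\textit{CE}) risk of the resulting algorithm, CPMKM, by a multiple of
\begin{align}\label{eq:original}
n_p^{-\rho+\xi}+\frac{\log n_q}{n_q},
\qquad
\rho:=\frac{(1+\bar\beta)\alpha}{(1+\bar\beta)\alpha+d},
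\qquad \bar\beta:=\min\{\beta,1\},
\end{align}
with probability at least $1-1/n_p-1/n_q$. Here $\xi>0$ is arbitrary, $d$ is the dimension, $\alpha$ is the H\"older exponent of $p(y|x)$, and $\beta$ controls how often $p(y|x)$ is small. Their proof passes through fifteen lemmas, eight propositions and an oracle inequality. The last of these splits the unbounded CE loss in two, and applies a variance bound, symmetrization, Rademacher estimates, peeling and Talagrand's inequality to each part.

This paper makes three contributions.

\textit{(i)} We prove the rate from one lemma and four propositions, including the whole analysis of KLR. The key step is to take the expected \emph{cube root} of the likelihood ratio of two candidate predictors. This one moment controls the estimation and approximation errors together. The logarithm of the true conditional probability never enters a sample average, so there is no unbounded loss to control. Our only outside tools are the inequalities of Hoeffding and Pinsker and the description of a kernel space by feature maps.

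\textit{(ii)} For $\alpha>0$ and positive target class probabilities, we obtain \eqref{eq:original} with $\log^{d+2}n_p$ in place of $n_p^\xi$, under fewer assumptions. In particular, nothing is assumed about the estimators themselves.

\textit{(iii)} In the remaining cases admitted in \cite{wbh}, namely $\alpha=0$ or some $q(y)=0$, we show by examples that \eqref{eq:original} is false. For absent classes, the argument of \textit{(i)} gives the corrected bound, and it gives the full rate once small weights are set to zero.

Sections \ref{sec:prelim} and \ref{sec:method} describe the problem and the estimator. Section \ref{sec:results} states the results and discusses earlier work. Section \ref{sec:error} states the intermediate bounds, and Section \ref{sec:proofs} contains all proofs. The proof of the main theorem is complete at the end of Section \ref{sec:proofmain}. Section \ref{sec:conclusion} concludes.

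\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $\X\subset\mathbb{R}^d$ be bounded, let $[M]:=\{1,\dots,M\}$ with $M\ge2$ be the set of labels, and let $\Delta^{M-1}$ be the set of probability vectors in $\mathbb{R}^M$. Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on $\X$, $P$, $Q$ and the constants in the assumptions and parameter choices. They do not depend on the sample sizes $n_p,n_q\ge2$.

For $a,b>0$ put $\kl(a,b):=a\log(a/b)-a+b$, and put $\kl(0,b):=b$ for $b\ge0$. From $\log s\le s-1$ we get
\begin{align}\label{eq:kl}
0\le\kl(a,b)\le(a-b)^2/b,\qquad a\ge0,\ b>0.
\end{align}
The triangle inequality gives, for nonzero $u,v\in\mathbb{R}^M$,
\begin{align}\label{eq:normalize}
\Bigl\|\frac{u}{\|u\|_1}-\frac{v}{\|v\|_1}\Bigr\|_1\le\frac{2\|u-v\|_1}{\|v\|_1}.
\end{align}
We use three textbook facts.
\begin{itemize}
\item \textit{Pinsker's inequality.} If $u,v\in\Delta^{M-1}$, then $\|u-v\|_1^2\le2\sum_m\kl(u_m,v_m)$.
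\item \textit{Hoeffding's inequality.} With probability at least $1-\zeta$, the mean of $n$ i.i.d.\ variables in $[-B,B]$ is within $B\sqrt{2\log(2/\zeta)/n}$ of its expectation.
\item \textit{Feature maps} \cite[Theorem 4.21]{sc}. Suppose $k(x,x')=\ip{\Phi(x)}{\Phi(x')}$ for a map $\Phi$ into a Hilbert space. Then the reproducing kernel Hilbert space (RKHS) of $k$ consists of the functions $\ip{v}{\Phi(\cdot)}$, and the norm of a function is the least $\|v\|$ among its representations.
\end{itemize}

\subsection{Label Shift Adaptation}

Let $P$ and $Q$ be distributions on $\X\times[M]$ with class probabilities $p(y)$ and $q(y)$. We observe an i.i.d.\ sample $D_p=(X_i,Y_i)_{i\le n_p}$ from $P$ and an independent i.i.d.\ sample $(X_i')_{i\le n_q}$ from the marginal $Q_X$.

\begin{assumption}[\textbf{Label Shift}]\label{ass:shift}
For every $y\in[M]$, we have $p(y)>0$ and $Q(X\in\cdot\,,Y=y)=q(y)P(X\in\cdot\mid Y=y)$.
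\end{assumption}

Write
\[
\eta(x):=(p(y|x))_{y\in[M]},\quad p_Y:=(p(y))_{y\in[M]},\quad w^*_y:=\frac{q(y)}{p(y)},\quad W:=\max_yw^*_y\ge1.
\]
Assumption \ref{ass:shift} says that $Q$ has density $(x,y)\mapsto w_y^*$ with respect to $P$. Consequently,
\begin{align}\label{eq:bayes}
r(x):=\frac{dQ_X}{dP_X}(x)=\ip{w^*}{\eta(x)}\le W,
\qquad q(y|x)=\frac{w_y^*\eta_y(x)}{r(x)}.
\end{align}
The excess CE risks of a predictor $g:\X\to\Delta^{M-1}$ are
\[
\Ex_P(g):=\E_P\log\frac{\eta_Y(X)}{g_Y(X)}=\E_P\sum_y\kl(\eta_y,g_y),
\qquad
\Ex_Q(g):=\E_Q\log\frac{q(Y|X)}{g_Y(X)}.
\]
As here, we often omit the argument $X$ inside expectations.

\section{Methodology}\label{sec:method}

We recall the two steps of the estimator of \cite{wbh}.

\subsection{Truncated Kernel Logistic Regression}

Let $H$ be the RKHS on $\X$ of the Gaussian kernel $k(x,x')=\exp(-\|x-x'\|_2^2/\gamma^2)$. Let $\mathcal{F}:=\{f\in H^M:f_M=0\}$, with $\|f\|^2:=\sum_m\|f_m\|_H^2$. For $t\in(0,1/(2M))$, define the softmax $p_f$ and the truncation $T:\Delta^{M-1}\to\Delta^{M-1}$ by
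\[
p_f(m|x):=\frac{e^{f_m(x)}}{\sum_je^{f_j(x)}},
\qquad
T(u)_m:=t+(1-Mt)\frac{(u_m-t)_+}{\sum_j(u_j-t)_+}.
\]
This is the truncation of \cite{wbh}, rewritten using $\sum_j(u_j-t)=1-Mt$. Put $p_f^t(\cdot|x):=T(p_f(\cdot|x))$. The estimate of $\eta$ is $\wh\eta:=p^t_{\wh f}$, where
\begin{align}\label{eq:klr}
\wh f\in\argmin_{f\in\mathcal{F}}\ \lambda\|f\|^2-\frac1{n_p}\sum_{i=1}^{n_p}\log p_f^t(Y_i|X_i).
\end{align}
As in \cite[Theorem 1]{wbh} and throughout the proofs there, the parameters are deterministic, with
\begin{align}\label{eq:parameters}
\lambda\asymp n_p^{-1},\qquad\gamma\asymp n_p^{-1/((1+\bar\beta)\alpha+d)},\qquad t\asymp\gamma^\alpha.
\end{align}
We keep this choice from now on, take $n_p$ sufficiently large, and write $L:=\log(1/t)>1$.

\subsection{Class Probability Matching}

If $r>0$ holds $P_X$-almost surely, then \eqref{eq:bayes} gives the matching identity
\begin{align}\label{eq:match}
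\E_Q\frac{\eta}{\ip{w^*}{\eta}}=\E_P\,\eta=p_Y.
\end{align}
Let $\wh p_Y=(\wh p(y))_{y\in[M]}$ be the label frequencies in $D_p$. CPM solves the sample version of \eqref{eq:match} by least squares:
\begin{align}\label{eq:cpm}
\wh w\in\argmin_{w\ge0,\ w\ne0}\|G(w)-\wh p_Y\|_2,
\qquad
G(w):=\frac1{n_q}\sum_{i=1}^{n_q}\frac{\wh\eta(X_i')}{\ip{w}{\wh\eta(X_i')}}.
\end{align}
With the notation $\wh\eta^{\,w}_y:=w_y\wh\eta_y/\ip{w}{\wh\eta}$, the CPMKM predictor is $\wh q:=\wh\eta^{\,\wh w}$. Our theorems hold for any measurable choice of minimizers in \eqref{eq:klr} and \eqref{eq:cpm}.

\section{Theoretical Results}\label{sec:results}

\subsection{Convergence Rates in the Source Domain}\label{sec:ratesP}

\begin{assumption}\label{ass:predictor}
There are $\alpha\in(0,1]$, $\beta\ge0$ and $c_\alpha,c_\beta>0$ such that, for every $m\in[M]$:
\begin{enumerate}
\item[(i)] \textbf{[H\"older Smoothness]} $|\eta_m(x)-\eta_m(x')|\le c_\alpha\|x-x'\|_2^\alpha$ for $x,x'\in\X$;
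\item[(ii)] \textbf{[Small Value Bound]} $P_X(\eta_m\le s)\le c_\beta s^\beta$ for $s\in(0,1]$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:source}
Under Assumption \ref{ass:predictor}, for all sufficiently large $n_p$, with probability at least $1-1/(2n_p)$,
\[
\lambda\|\wh f\|^2+\Ex_P(\wh\eta)\lesssim n_p^{-\rho}\log^{d+2}n_p.
\]
\end{theorem}

\subsection{Convergence Rates in the Target Domain}\label{sec:ratesQ}

\begin{assumption}[\textbf{Linear Independence}]\label{ass:independent}
The distributions $P(X\in\cdot\mid Y=y)$, $y\in[M]$, are linearly independent.
\end{assumption}

The following is the main theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:shift}--\ref{ass:independent} hold and that $q(y)>0$ for all $y$. If $\min\{n_p,n_q\}$ is sufficiently large, then with probability at least $1-1/n_p-1/n_q$,
\[
\Ex_Q(\wh q)\lesssim\varepsilon:=n_p^{-\rho}\log^{d+2}n_p+\frac{\log n_q}{n_q}.
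\]
In particular, the bound \eqref{eq:original} holds for every $\xi>0$.
\end{theorem}

To allow absent classes, we must keep the denominators in \eqref{eq:match} and in $G(w^*)$ away from zero.

\begin{assumption}[\textbf{Marginal Ratio}]\label{ass:ratio}
There is $c>0$ such that $r\ge c$ holds $P_X$-almost surely.
\end{assumption}

Let $\Omega_c$ be the event, determined by $D_p$, that $\ip{w^*}{\wh\eta}\ge c$ holds $Q_X$-almost surely. If all $q(y)>0$, then Assumption \ref{ass:ratio} and $\Omega_c$ hold automatically with $c=\min_yw^*_y$.

\begin{theorem}\label{thm:absent}
Suppose that Assumptions \ref{ass:shift}--\ref{ass:ratio} hold. Let $\wh A:=\sum_{y:q(y)=0}\wh w_y$ and $\widetilde w_y:=\wh w_y\boldsymbol{1}\{\wh w_y>\varepsilon^{1/4}\}$. If $\min\{n_p,n_q\}$ is sufficiently large, then on $\Omega_c$, outside an event of probability at most $1/n_p+1/n_q$,
\[
\wh A\lesssim\Ex_Q(\wh q)\lesssim\varepsilon+\wh A\lesssim\sqrt\varepsilon
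\qquad\text{and}\qquad
\Ex_Q(\wh\eta^{\,\widetilde w})\lesssim\varepsilon.
\]
\end{theorem}

Thus CPMKM attains the rate $\varepsilon$ exactly when the total weight it gives to absent classes is $O(\varepsilon)$.

\subsection{Comments and Discussions}\label{sec:comments}

\subsubsection{Comments on the Assumptions}

Our Assumptions \ref{ass:shift}--\ref{ass:independent} correspond to Assumptions 1, 2, 3(i) and 4 of \cite{wbh}. Boundedness of $\X$ is implicit there; it is used, for example, in the proof of their Proposition 5. Theorem \ref{thm:main} drops their strong density assumption 3(ii), their marginal ratio assumption 3(iii), and their regularity Assumption 5. The last of these asks that $\ip{\wh w}{\wh\eta}$ and $\ip{w^*}{\wh\eta}$ be bounded below on the support of $Q_X$.

In Theorem \ref{thm:absent}, the event $\Omega_c$ is the second half of their Assumption 5. Our Assumption \ref{ass:ratio} is their 3(iii) together with $P_X(r=0)=0$. This last condition is automatic when $\beta>0$, and the matching identity \eqref{eq:match} is false without it.

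The printed theorem also allows $q(y)=0$ and $\alpha=0$. We do not prove \eqref{eq:original} in these cases, because it fails.

\begin{proposition}\label{prop:counter}
For each of the following there is a pair $(P,Q)$, with $M=2$ and $d=1$, that satisfies Assumptions 1--4 of \cite{wbh}.
\begin{enumerate}
\item[(i)] We have $q(2)=0$ and $\alpha=\beta=1$, and their Assumption 5 holds with probability at least $1-1/n_p$. Along $n_p=n_q^{10}\to\infty$, we have $\Ex_Q(\wh q)\gtrsim n_q^{-1/2}$ with probability bounded away from zero.
\item[(ii)] We have $q(2)=0$, $\alpha=1$ and $P_X(r=0)>0$. For every sample with $n_p$ large, their Assumption 5 holds and some minimizer in \eqref{eq:cpm} gives $\Ex_Q(\wh q)=\infty$.
\item[(iii)] We have $q(1),q(2)>0$, $\alpha=0$ and $t=1/5$. Their Assumption 5 holds for every sample, and $\Ex_Q(\wh q)=\infty$ with probability tending to one.
\end{enumerate}
\end{proposition}

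In (i), the bound \eqref{eq:original} with $\xi=1/3$ would be $O(\log n_q/n_q)$. Part (ii) covers the stricter reading in which Assumption 5 must hold for every sample. The term $\wh A$ is lost in the proof of \cite[Proposition 3]{wbh}, where a lemma on probability vectors is applied to $(\wh q_y)_{y:q(y)>0}$, whose sum can be less than one.

The minimax lower bounds of \cite{wbh} are separate statements, which we neither use nor reprove.

\subsubsection{Comparison with Earlier Proofs}

The closest work is \cite{wbh}. Its authors also study CPM with calibrated networks \cite{wbh24} and CE rates of KLR in related shift problems \cite{wbh25}. From \cite{wbh} we keep the idea of convolving log-probabilities with a Gaussian and bounding the approximation error by a $\chi^2$-divergence. The small value bound and its use for this purpose are due to Bos and Schmidt-Hieber \cite{bos}. Here Jensen's inequality replaces the long computation with softmax differences. We extend H\"older functions by McShane's formula \cite{mcshane}.

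Bounding a penalized likelihood estimator by a fractional moment and a union bound is a classical method; see Barron and Cover \cite{barron} and Zhang \cite{zhang}. Proposition \ref{prop:oracle} is a version of it that treats the comparison predictor within the same moment. The comparison of the Kullback--Leibler and Hellinger distances is also classical \cite{birge}; see \cite{kaji} for a recent account. For conditional probabilities, Hellinger arguments appear in Bilodeau, Foster and Roy \cite{bilodeau}, who treat well-specified models, and in Yara and Terada \cite{yara}, who bound the Hellinger risk using bracketing entropy integrals. Lei, Shi and Yuan \cite{lei} analyze binary Gaussian KLR with smooth log-odds by localization. We need neither entropy integrals nor localization, because the metric entropy of a Gaussian RKHS ball is polylogarithmic in the precision. That bound is known \cite{vdv,kuhn}, and we include a proof by the usual power series expansion.

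The map $G-\wh p_Y$ is the gradient of the concave function $n_q^{-1}\sum_i\log\ip{w}{\wh\eta(X_i')}-\ip{w}{\wh p_Y}$. Our bound on the weights is therefore related to the curvature analysis of maximum likelihood by Garg et al.\ \cite{garg}. A population form of the identity we use underlies \cite[Theorem 6 and Lemma 12]{wbh}. By applying it directly to the sample, we need concentration only at the fixed point $w^*$, and no lower bound on $\ip{\wh w}{\wh\eta}$.

\section{Error Analysis}\label{sec:error}

\subsection{Error Analysis in the Source Domain}\label{sec:errorP}

For a predictor $g$ with all coordinates at least $t$, put
\[
\chi^2(g):=\E_P\sum_m\frac{(\eta_m-g_m)^2}{g_m},
\qquad
h^2(g):=\E_P\sum_m(\sqrt{\eta_m}-\sqrt{g_m})^2.
\]

\subsubsection{Bounding the Approximation Error}

\begin{proposition}\label{prop:approx}
Under Assumption \ref{ass:predictor}, there is $f^\circ\in\mathcal{F}$ with $\|f^\circ\|^2\lesssim\gamma^{-d}L^2$ and $\chi^2(p^t_{f^\circ})\lesssim t^{1+\bar\beta}L$.
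\end{proposition}

\subsubsection{Bounding the Sample Error}

\begin{proposition}\label{prop:oracle}
For any fixed $f^\circ\in\mathcal{F}$, with probability at least $1-1/(2n_p)$,
\[
\lambda\|\wh f\|^2+\frac{\Ex_P(\wh\eta)}{2+L}
\le\lambda\|f^\circ\|^2+\chi^2(p^t_{f^\circ})+\frac{C\gamma^{-d}\log^{d+1}n_p}{n_p},
\]
where the constant $C$ does not depend on $f^\circ$.
\end{proposition}

\subsection{Error Analysis for the Class Probability Ratio}\label{sec:errorW}

\begin{proposition}\label{prop:weights}
Suppose that Assumptions \ref{ass:shift}, \ref{ass:independent} and \ref{ass:ratio} hold, and let
\[
\delta:=\Bigl(\Ex_P(\wh\eta)+\frac{\log n_p}{n_p}+\frac{\log n_q}{n_q}\Bigr)^{1/2}.
\]
There is a constant $\delta_0>0$ such that $\|\wh w-w^*\|_2\lesssim\delta$ on $\Omega_c\cap\{\delta\le\delta_0\}$, outside an event of probability at most $1/(2n_p)+1/n_q$.
\end{proposition}

\subsection{Error Analysis in the Target Domain}\label{sec:errorQ}

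The last bound is deterministic.

\begin{proposition}\label{prop:transfer}
Under Assumption \ref{ass:shift}, let $w\ge0$ satisfy $w_y>0$ whenever $w_y^*>0$. Then
\[
\Ex_Q(\wh\eta^{\,w})\le(W+1)\,\Ex_P(\wh\eta)+\sum_yp(y)\kl(w_y^*,w_y)+\tfrac12\|w-w^*\|_2^2.
\]
\end{proposition}

Near $w_y^*>0$, the term $\kl(w_y^*,w_y)$ is quadratic in the error, whereas $\kl(0,w_y)=w_y$ is linear. This is the source of the term $\wh A$ in Theorem \ref{thm:absent}.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs Related to Section \ref{sec:errorP}}

In this subsection $n:=n_p$.

\begin{proof}[Proof of Proposition \ref{prop:approx}]
For $z\in\mathbb{R}^d$, put
\[
a_m(z):=\min\Bigl\{1,\ \inf_{x\in\X}\bigl(t+\eta_m(x)+c_\alpha\|z-x\|_2^\alpha\bigr)\Bigr\}.
\]
This function takes values in $[t,1]$ and is $\alpha$-H\"older with constant $c_\alpha$. It equals $\min\{1,\eta_m+t\}$ on $\X$, and it equals $1$ outside a fixed bounded set. Hence $\|\log a_m\|_{L_2(\mathbb{R}^d)}\lesssim L$.

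Let $K$ be the density of $Z\sim N(0,\gamma^2I_d/4)$. Since $\int K(x-z)K(x'-z)\,dz=(\pi\gamma^2)^{-d/2}k(x,x')$, the map $x\mapsto(\pi\gamma^2)^{d/4}K(x-\cdot)$ is a feature map of $k$. So $\psi_m:=K*\log a_m$ lies in $H$ and has norm $\lesssim\gamma^{-d/2}L$. Set $f^\circ_m:=\psi_m-\psi_M$. This gives the first bound.

Fix $x\in\X$, and write $a:=a_m(x)$, $A:=a_m(x+Z)$ and $u_m:=e^{\psi_m(x)}=e^{\E\log A}$. Then $A\ge t$ and $\E(A-a)^2\le c_\alpha^2\,\E\|Z\|_2^{2\alpha}\lesssim t^2$. Jensen's inequality gives $u_m-a\le\E(A-a)\lesssim t$. The two halves of \eqref{eq:kl} give
\[
a-u_m\le a\log\frac a{u_m}=\E\Bigl[a\log\frac aA\Bigr]\le\E\Bigl[a-A+\frac{(a-A)^2}t\Bigr]\lesssim t.
\]
Thus $\|u-\eta(x)\|_1\lesssim t$. By \eqref{eq:normalize}, the same holds for $p_{f^\circ}(\cdot|x)=u/\|u\|_1$ in place of $u$. The truncation preserves total mass and raises no coordinate by more than $t$, so it moves a vector by at most $2Mt$ in $\ell_1$. Hence $g:=p^t_{f^\circ}$ satisfies $|g_m-\eta_m|\lesssim t$ on $\X$. As $g_m\ge t$, it follows that $\eta_m+t\lesssim g_m$, and so $\chi^2(g)\lesssim t^2\sum_m\E_P(\eta_m+t)^{-1}$. Finally, the small value bound gives
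\[
\E_P\frac1{\eta_m+t}
=\frac1{1+t}+\int_0^1\frac{P_X(\eta_m\le s)}{(s+t)^2}\,ds
\le1+c_\beta t^{\bar\beta-1}\int_0^1\frac{ds}{s+t}
\lesssim t^{\bar\beta-1}L.\qedhere
\]
\end{proof}

For the sample error, we first reduce to finitely many predictors.

\begin{lemma}\label{lem:net}
There is a finite set $\mathcal{N}\subset\{p_f^t:f\in\mathcal{F}\}$ with $\log\#\mathcal{N}\lesssim\gamma^{-d}\log^{d+1}n$ and the following property. Whenever $\lambda\|f\|^2\le\log M$, some $g\in\mathcal{N}$ satisfies $|\log p_f^t(y|x)-\log g_y(x)|\le1/n$ for all $x$ and $y$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:net}]
We first construct a $\tau$-net of the unit ball of $H$ in the supremum norm, for $\tau\in(0,1/2)$. Cover $\X$ by $J\lesssim\gamma^{-d}$ balls of radius $\gamma/2$. For a ball with center $z$, put $u:=(x-z)/\gamma$. Expanding $e^{2\ip{u}{u'}}$ shows that
\[
\Phi_\nu(x):=e^{-\|u\|_2^2}\sqrt{2^{|\nu|}/\nu!}\;u^\nu,\qquad\nu\in\mathbb{N}_0^d,
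\]
is a feature map of $k$. So each function in the unit ball equals $\sum_\nu v_\nu\Phi_\nu$ with $\|v\|_2\le1$; fix one such $v$ for each of the $J$ centers. If $\|u\|_2\le1/2$, then $\sum_{|\nu|=j}\Phi_\nu^2\le(2\|u\|_2^2)^j/j!\le2^{-j}$. By the Cauchy--Schwarz inequality, there is an integer $\ell\asymp\log(1/\tau)$ such that the terms with $|\nu|\ge\ell$ contribute at most $\tau/4$ there. At most $\ell^d$ terms remain, and $|\Phi_\nu|\le1$.

Call two functions equivalent if the integers $\lfloor2\ell^dv_\nu/\tau\rfloor$, $|\nu|<\ell$, agree for all $J$ centers. Equivalent functions differ by at most $\tau/2+2\cdot\tau/4=\tau$ on $\X$, and there are at most $(4\ell^d/\tau+2)^{J\ell^d}$ classes. One function from each class gives a net whose log-cardinality is $\lesssim\gamma^{-d}\log^{d+1}(1/\tau)$.

The derivative of the softmax in a direction $v$ has coordinates $s_m(v_m-\ip{s}{v})$ with $s\in\Delta^{M-1}$, so the softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. By \eqref{eq:normalize}, $T$ is $2$-Lipschitz in $\ell_1$, because its denominator is at least $1-Mt$. The logarithm is $(1/t)$-Lipschitz on $[t,1]$. Therefore
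\[
|\log p_f^t-\log p_{f'}^t|\le(4/t)\max_m\|f_m-f_m'\|_\infty.
\]
Let $R:=\sqrt{(\log M)/\lambda}$ and $\tau:=t/(4nR)$, so that $\log(1/\tau)\asymp\log n$. Using $R$ times the above net for each of the $M-1$ free coordinates of $f$ gives $\mathcal{N}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
Let $g^\circ:=p^t_{f^\circ}$ and $g\in\mathcal{N}$. The arithmetic--geometric mean inequality gives
\[
3\eta_y(g_y/g^\circ_y)^{1/3}\le\sqrt{\eta_yg_y}+\sqrt{\eta_yg_y}+\eta_y^2/g_y^\circ.
\]
Summed over $y$ and integrated against $P_X$, the right side becomes $3-h^2(g)+\chi^2(g^\circ)$. Hence
\[
\E_P\Bigl(\frac{g_Y(X)}{g_Y^\circ(X)}\Bigr)^{1/3}\le\exp\Bigl(\frac{\chi^2(g^\circ)-h^2(g)}3\Bigr).
\]
Apply Markov's inequality to the product over the sample, and take a union bound. With probability at least $1-1/(2n)$, every $g\in\mathcal{N}$ satisfies
\begin{align}\label{eq:union}
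\frac1n\sum_{i=1}^n\log\frac{g_{Y_i}(X_i)}{g^\circ_{Y_i}(X_i)}+h^2(g)\le\chi^2(g^\circ)+\frac{3\log(2n\,\#\mathcal{N})}n.
\end{align}

Comparison with $f=0$ in \eqref{eq:klr} shows that $\lambda\|\wh f\|^2\le\log M$. Take the $g\in\mathcal{N}$ that Lemma \ref{lem:net} assigns to $\wh f$. Comparison with $f^\circ$ in \eqref{eq:klr} shows that the average in \eqref{eq:union} is at least $\lambda\|\wh f\|^2-\lambda\|f^\circ\|^2-1/n$.

It remains to bound $h^2(g)$ from below. The function $\phi(s):=\kl(s^2,1)$ has $\phi(1)=\phi'(1)=0$ and $\phi''(s)=4+4\log s\le4+2L$ on $(0,t^{-1/2}]$. So $\phi(s)\le(2+L)(s-1)^2$ on $[0,t^{-1/2}]$. Put $s=\sqrt{\eta_y/g_y}$, multiply by $g_y$, sum and integrate. This gives
\[
(2+L)\,h^2(g)\ge\Ex_P(g)\ge\Ex_P(\wh\eta)-1/n.
\]
Inserting both lower bounds and the bound on $\#\mathcal{N}$ into \eqref{eq:union} proves the claim.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:ratesP}}

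\begin{proof}[Proof of Theorem \ref{thm:source}]
By \eqref{eq:parameters}, each of $\lambda\gamma^{-d}$, $t^{1+\bar\beta}$ and $\gamma^{-d}/n_p$ is of order $n_p^{-\rho}$, and $L\asymp\log n_p$. With $f^\circ$ from Proposition \ref{prop:approx}, the right side in Proposition \ref{prop:oracle} is therefore $\lesssim n_p^{-\rho}\log^{d+1}n_p$. Multiply by $2+L$.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:errorW}}

\begin{proof}[Proof of Proposition \ref{prop:weights}]
Put $\wh\eta^{(i)}:=\wh\eta(X_i')$, $\wh\Sigma:=n_q^{-1}\sum_i\wh\eta^{(i)}\wh\eta^{(i)\top}$ and $\Sigma:=\E_Q\,\eta\eta^\top$. If $v^\top\Sigma v=0$, then $\ip{v}{\eta}=0$ holds $P_X$-almost surely, since $r\ge c$. This means $\sum_yv_yp(y)P(X\in\cdot\mid Y=y)=0$, so $v=0$ by Assumption \ref{ass:independent}. Thus the least eigenvalue $2\sigma$ of $\Sigma$ is positive.

Let $\varphi(u)$ be one of the $M+M^2$ functions $u_y/\ip{w^*}{u}$ and $u_yu_m$. These are bounded and Lipschitz on $\{u\in\Delta^{M-1}:\ip{w^*}{u}\ge c\}$. Condition on a sample $D_p$ for which $\Omega_c$ holds. By Hoeffding's inequality, with probability at least $1-1/n_q$, all of them satisfy
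\[
\Bigl|\frac1{n_q}\sum_i\varphi(\wh\eta^{(i)})-\E_Q\varphi(\eta)\Bigr|
\lesssim\sqrt{\frac{\log n_q}{n_q}}+\E_Q\|\wh\eta-\eta\|_1\lesssim\delta.
\]
The last step uses $r\le W$ and Pinsker's inequality. Hoeffding's inequality also gives $\|\wh p_Y-p_Y\|_2\lesssim\sqrt{\log n_p/n_p}$ with probability at least $1-1/(2n_p)$. On these events, \eqref{eq:match} yields a constant $C$ with
\[
\|G(w^*)-\wh p_Y\|_2\le C\delta,\qquad\|\wh\Sigma-\Sigma\|_{\mathrm{op}}\le C\delta.
\]

Suppose that $\delta\le\delta_0:=\sigma/(4CW)$, so that $\wh\Sigma\succeq\sigma I$. Since $\wh w$ is a minimizer in \eqref{eq:cpm}, we have $\|G(w^*)-G(\wh w)\|_2\le2C\delta$. With $v:=\wh w-w^*$, the definition of $G$ gives
\[
2C\delta\|v\|_2\ge\ip{v}{G(w^*)-G(\wh w)}
=\frac1{n_q}\sum_i\frac{\ip{v}{\wh\eta^{(i)}}^2}{\ip{w^*}{\wh\eta^{(i)}}\ip{\wh w}{\wh\eta^{(i)}}}
\ge\frac{\sigma\|v\|_2^2}{W(W+\|v\|_2)}.
\]
Hence $\sigma\|v\|_2\le2CW^2\delta+\sigma\|v\|_2/2$, that is, $\|v\|_2\le4CW^2\delta/\sigma$.
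\end{proof}

\subsection{Proofs Related to Section \ref{sec:errorQ}}

\begin{proof}[Proof of Proposition \ref{prop:transfer}]
By \eqref{eq:bayes},
\[
\Ex_Q(\wh\eta^{\,w})=\E_P\sum_yw_y^*\eta_y\log\frac{w_y^*\eta_y}{w_y\wh\eta_y}+\E_Q\log\frac{\ip{w}{\wh\eta}}r,
\]
where terms with $w_y^*\eta_y=0$ vanish. Since $\log s\le s-1$, the last expectation is at most $\E_P\ip{w}{\wh\eta}-1=\E_P\sum_y(w_y\wh\eta_y-w_y^*\eta_y)$. Therefore $\Ex_Q(\wh\eta^{\,w})\le\E_P\sum_y\kl(w_y^*\eta_y,w_y\wh\eta_y)$. Expanding both sides verifies the identity
\[
\kl(w_y^*\eta_y,w_y\wh\eta_y)=w_y^*\kl(\eta_y,\wh\eta_y)+\eta_y\kl(w_y^*,w_y)+(w_y-w_y^*)(\wh\eta_y-\eta_y).
\]
Sum over $y$ and integrate. The first term gives at most $W\Ex_P(\wh\eta)$, and the second gives $\sum_yp(y)\kl(w_y^*,w_y)$. The third gives at most $\frac12\|w-w^*\|_2^2+\frac12\E_P\|\wh\eta-\eta\|_2^2$, and $\frac12\E_P\|\wh\eta-\eta\|_2^2\le\Ex_P(\wh\eta)$ by Pinsker's inequality.
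\end{proof}

\subsection{Proofs Related to Section \ref{sec:ratesQ}}\label{sec:proofmain}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:absent}]
Let $\min\{n_p,n_q\}$ be large. By Theorem \ref{thm:source} and Proposition \ref{prop:weights}, on $\Omega_c$ and outside an event of probability at most $1/n_p+1/n_q$,
\begin{align}\label{eq:good}
\Ex_P(\wh\eta)+\|\wh w-w^*\|_2^2\lesssim\varepsilon.
\end{align}
If $w_y^*>0$, it follows that $\wh w_y\ge w_y^*/2$, and so $\kl(w_y^*,\wh w_y)\lesssim\varepsilon$ by \eqref{eq:kl}. If $w_y^*=0$, then $\kl(w_y^*,\wh w_y)=\wh w_y$. Proposition \ref{prop:transfer} now gives $\Ex_Q(\wh q)\lesssim\varepsilon+\wh A$. When all $q(y)>0$, Assumption \ref{ass:ratio} and $\Omega_c$ are automatic and $\wh A=0$. This proves Theorem \ref{thm:main}.

We turn to the remaining claims of Theorem \ref{thm:absent}. By \eqref{eq:good}, we have $\wh A\lesssim\sqrt\varepsilon$. Moreover, $\widetilde w_y=0$ if $w_y^*=0$, and $\widetilde w_y=\wh w_y$ otherwise. So Proposition \ref{prop:transfer} gives $\Ex_Q(\wh\eta^{\,\widetilde w})\lesssim\varepsilon$. Finally, $\|\wh w\|_\infty\le2W$, and Pinsker's inequality gives $\E_Q\wh\eta_y\ge c\,\E_P\wh\eta_y\ge c\,p(y)/2$. Hence
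\[
\Ex_Q(\wh q)=\E_Q\sum_y\kl\bigl(q(y|X),\wh q_y\bigr)
\ge\sum_{y:q(y)=0}\E_Q\wh q_y
\ge\sum_{y:q(y)=0}\frac{\wh w_y\,\E_Q\wh\eta_y}{2W}\gtrsim\wh A.\qedhere
\]
\end{proof}

\subsection{Proofs Related to Section \ref{sec:comments}}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
The map $G$ is positive and homogeneous of degree $-1$. So $\wh w$ minimizes the angle between $G(w)$ and $\wh p_Y$, and $G(\wh w)$ is the orthogonal projection of $\wh p_Y$ onto a line. In particular $\|G(\wh w)\|_2\le1$, and $\ip{\wh w}{G(\wh w)}=1$ gives $\|\wh w\|_1\ge1$. As $\|w^*\|_1\ge1$ too, Assumption 5 of \cite{wbh} holds whenever all coordinates of $\wh\eta$ are bounded below by a constant.

For $M=2$, put $o_i:=\wh\eta_2(X_i')/\wh\eta_1(X_i')$. The slope $G_2(w)/G_1(w)$ is a continuous function of $s:=w_2/w_1\in[0,\infty]$, namely
\[
S(s):=\frac{\sum_io_i/(1+so_i)}{\sum_i1/(1+so_i)}.
\]
Here $S(0)$ is the arithmetic mean of the $o_i$, and $S(\infty)$ is their harmonic mean. Let $\wh s:=\wh w_2/\wh w_1$. All three examples have $p(1)=p(2)=1/2$, so the slope to be matched is $\theta:=\wh p(2)/\wh p(1)=1+O_P(n_p^{-1/2})$. In each of them, Assumptions 1--4 of \cite{wbh} are immediate.

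\textit{(i)} Let $P_X$ be uniform on $[0,1]$, let $\eta_2(x)=(1+x)/3$, and let $q(1)=1$. Then $r=2\eta_1\in[2/3,4/3]$, $\rho=2/3$ and $\gamma\asymp n_p^{-1/3}$. Work on the event of Theorem \ref{thm:source}, where $\|\wh f\|^2\lesssim n_p^{1/3}\log^3n_p$. We have
\[
|\wh f_1(x)-\wh f_1(x')|\le\|\wh f\|\sqrt{2-2k(x,x')}\le\sqrt2\,\|\wh f\|\,|x-x'|/\gamma.
\]
So $e:=\wh\eta_2-\eta_2$ is $\Lambda$-Lipschitz for some $\Lambda\asymp n_p^{1/2}\log^{3/2}n_p$. Then $|e|\ge\|e\|_\infty/2$ on an interval of length $\|e\|_\infty/(2\Lambda)$, and Pinsker's inequality gives
\[
\|e\|_\infty^3\le8\Lambda\int_0^1e^2\lesssim n_p^{-1/6}\log^{9/2}n_p.
\]
In particular, $\wh\eta_1,\wh\eta_2\ge1/4$ for large $n_p$, which verifies Assumption 5. With $n_p=n_q^{10}$, we also get $\|e\|_\infty=o(n_q^{-1/2})$.

Under $Q$, the variable $\eta_2/\eta_1$ is nonconstant and has mean $\int2\eta_2=1$. By Jensen's inequality, $S(\infty)$ converges in probability to a number less than $1$. By the central limit theorem, $\sqrt{n_q}\,(S(0)-1)$ has a nondegenerate normal limit. So, with probability bounded away from zero,
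\[
S(\infty)<\theta\le S(0)/(1+n_q^{-1/2}).
\]
An exact match then exists, so $S(\wh s)=\theta$. Since $o_i\le3$, we have $S(s)\ge S(0)/(1+3s)$, and thus $\wh s\ge n_q^{-1/2}/3$. It follows that
\[
\Ex_Q(\wh q)=\E_Q\log(1+\wh s\,\wh\eta_2/\wh\eta_1)\ge\log(1+n_q^{-1/2}/9).
\]

\textit{(ii)} Let $\X=\{1,2\}$, $X=Y$, $\beta=0$ and $q(1)=1$. With $u:=\wh\eta(1)$ we have $G(w)=u/\ip{w}{u}$. So the minimizers in \eqref{eq:cpm} are all $w\ge0$ for which $\ip{w}{u}$ equals $\|u\|_2^2/\ip{u}{\wh p_Y}\ge1/2$. One of them has $w_1=0$, and hence infinite risk.

To verify Assumption 5, it remains to bound $\ip{w^*}{u}=2u_1$ from below. With $\kappa:=e^{-1/\gamma^2}$, we have $\|f\|^2=f_1(2)^2+(f_1(1)-\kappa f_1(2))^2/(1-\kappa^2)$, and the empirical loss is nonincreasing in $f_1(1)$. Therefore $\wh f_1(1)\ge\kappa\wh f_1(2)\ge-\kappa\sqrt{(\log2)/\lambda}\to0$. So $u_1\ge1/3$ for every sample once $n_p$ is large.

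\textit{(iii)} Keep $P$ from (ii), and take $\alpha=0$, $t=1/5$ and $q(2)=1/10$. Assumption 5 holds because $\wh\eta_y\ge1/5$. The score with $f_1(1)=-f_1(2)=\log4$ has bounded norm and attains the least possible loss, $\log(5/4)$, at every observation. Comparison with it in \eqref{eq:klr} shows that $\wh\eta_y(y)\to4/5$ in probability for $y=1,2$. Thus $S(0)\to\frac9{10}\cdot\frac14+\frac1{10}\cdot4<1$.

With probability tending to one, the $o_i$ are not all equal and $S(0)<\theta$. For $s>0$, the weighted mean $S(s)$ gives less weight to the larger $o_i$, so $S(s)<S(0)<\theta$. The angle is then minimized only at $\wh s=0$. Hence $\wh q_2\equiv0$, while $q(2)>0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The rate of CPMKM follows from a Gaussian smoothing of the log-probabilities, one fractional moment over a finite net, a monotonicity identity for the matching map, and a product identity for the divergence $\kl$. This argument removes three assumptions and reduces the loss $n_p^\xi$ to a logarithmic factor. It also shows that weight placed on an absent class costs cross-entropy at first order, so such weights should be thresholded.

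\end{document}
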